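# ℓp-Regularized Least Squares (0<p<1) and Exponentially Many Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global solution paths of ℓp-penalized and ℓp-constrained least squares (0<p<1) are known to admit jumps. We ask how many can occur with $n$ variables and a positive definite Gram matrix. For every $p\in(0,1)$, either path can have $2^{\Omega(n)}$ jumps and supports on designs arbitrarily close to orthonormal, where the Lasso has at most $n$ breakpoints. The constrained path can make $2^{\Omega(n)}$ jumps inside one open orthant, with a condition number bounded in terms of $p$. Without that bound, it can jump exponentially often while the penalized path jumps once. For unrestricted designs, the largest possible number of sign vectors on a path is exactly $(3^n+1)/2$. Sign vectors can recur, however: the penalized path can have $11^{\lfloor(n-1)/2\rfloor}$ jumps, which exceeds the worst case of the Lasso by an exponential factor. For rational $p$, the number of jumps is always $2^{O(n)}$.

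## I. Introduction

Given $y\in\mathbb R^d$ and $X\in\mathbb R^{n\times d}$, put
$$\varphi(\beta):=\tfrac12\|X^{\mathsf T}\beta-y\|_2^2,\qquad F_p(\beta):=\sum_{i=1}^n\psi(\beta_i),\qquad \psi(x):=\frac{|x|^p}{p},$$
where $0<p<1$. We assume throughout that $G=(g_{ij}):=XX^{\mathsf T}$ is positive definite, and write $\beta^*$ for the ordinary least squares (OLS) solution. The constrained and penalized problems are
$$(\mathcal P_c^p)\quad \min\ \varphi(\beta)\ \text{ subject to }F_p(\beta)\le c,\qquad\qquad (\mathcal L_\lambda^p)\quad \min\ \varphi(\beta)+\lambda F_p(\beta).$$
As the parameters vary, their global minimizers form the $\mathcal P$-path and the $\mathcal L$-path.

Yukawa and Amari [1] showed that the $\mathcal L$-path is a proper subset of the $\mathcal P$-path, that it always jumps at the origin, and that the $\mathcal P$-path may jump too. They then studied continuous paths of critical points with nested supports, the *main* and *greedy* paths (see also [2]). For $G=I$, they observed that the main path contains the global path [1, Observation 1.5]. One might hope that this picture roughly survives when the design is nearly orthonormal.

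The endpoints $p=0$ and $p=1$ encourage that hope. For $p=0$, the penalized optimal value is a minimum of $n+1$ affine functions of $\lambda$, so at most $n$ jumps occur (cf. [3]). For $p=1$, the Lasso, Mairal and Yu [4] proved that the worst case is exactly $(3^n+1)/2$ linear segments, following an exponential bound for support vector machines [5]. Near $G=I$, however, the Lasso path is monotone and has at most $n$ breakpoints [6]. For $0<p<1$, the penalized problem is strongly NP-hard [7] and has at most one local minimizer per sign vector [8]. We know of no earlier superpolynomial lower bound on the number of jumps for a fixed $p\in(0,1)$.

Our results fall into three parts.

In the first part, we show that no neighborhood of $G=I$ is small enough. Arbitrarily weak correlations can produce exponentially many jumps and supports. The construction uses the curvature of $\psi$, which is absent at both $p=0$ and $p=1$.

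In the second part, we measure how far apart the two paths can be. The $\mathcal L$-path cannot jump without changing its sign vector, whereas the $\mathcal P$-path can do so exponentially often on well-conditioned data.

In the third part, we allow arbitrary conditioning. The Mairal–Yu number remains the exact bound on sign vectors, but it fails by an exponential factor as a bound on jumps.

## II. Solution Paths and Their Jumps

### A. Definitions

Let $q:=1-p$. A *solution* always means a global minimizer, and $\tau$ stands for either $c$ or $\lambda$. Up to an additive constant, every strictly convex quadratic is a function $\varphi$ as above. We call such a function an *objective*, and measure closeness of objectives by their coefficients.

Every solution is a *critical point* in the sense of [1]: for some *multiplier* $\lambda\ge0$,
$$\partial_i\varphi(\beta)=-\lambda\,\mathrm{sgn}(\beta_i)|\beta_i|^{-q}\qquad\text{whenever }\beta_i\ne0.\tag{1}$$

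**Definition 1 (Jumps).** A *selection* assigns one solution to each $\tau>0$. The *number of jumps* of a path is the least number of discontinuities of a selection. A parameter value is *regular* if all its solutions have the same sign vector in $\{-1,0,1\}^n$. The path then *visits* that sign vector and its support.

With this definition, a poor choice among tied solutions cannot inflate the counts. We use two standard facts.

**Fact 1 (Inclusion; cf. [1]).** If $\beta$ solves $(\mathcal L^p_\lambda)$ and $c=F_p(\beta)$, then $\beta$ solves $(\mathcal P_c^p)$, and every solution of $(\mathcal P_c^p)$ solves $(\mathcal L^p_\lambda)$.

For $\lambda>0$, call $x>0$ *stable* if $x^{1+q}>\lambda q$. On the stable range, $x\mapsto x+\lambda x^{-q}$ has positive first and second derivatives. Denote its inverse by $T_\lambda$. Then $T_\lambda(b)$ is analytic in $(\lambda,b)$, is strictly decreasing in $\lambda$, and satisfies $T_\lambda''(b)<0$.

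**Fact 2 (Scalar problem; see [9]).** There is $h=h(p)>0$ such that the minimizer of $\frac12(x-b)^2+\lambda\psi(x)$ is $0$ for $|b|<h\lambda^{1/(2-p)}$, and is $\mathrm{sgn}(b)T_\lambda(|b|)$ for $|b|>h\lambda^{1/(2-p)}$. At equality, these two points are the minimizers.

### B. Stability and Counting

**Lemma 1 (Stability).** Let objectives $\varphi_j$ converge to an objective $\varphi$, let $\tau_j\to\tau>0$, and let $\beta^j$ be a solution for $(\varphi_j,\tau_j)$. Then $(\beta^j)$ is bounded, and its limit points are solutions for $(\varphi,\tau)$. In the penalized case, a convergent subsequence eventually has the sign vector of its limit.

*Proof.* Boundedness follows from $\varphi_j(\beta^j)\le\varphi_j(0)$. Optimality passes to the limit. In the constrained case this uses that a feasible point $z$ is the limit of the feasible points $(\tau_j/\tau)^{1/p}z$. In the penalized case, the second-order condition in one coordinate gives the bound of [10],
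$$\beta_i\neq0\ \Longrightarrow\ |\beta_i|^{2-p}\ge\lambda q/g_{ii}.\tag{2}$$
Hence nonzero entries cannot tend to zero. □

We often use the following consequence. A strict inequality between continuous functions of $(\tau,\beta,\varphi)$ that holds for all solutions over a compact parameter interval survives small perturbations of $\varphi$.

**Lemma 2 (Counting).** Let $\tau_0,\dots,\tau_N$ be a monotone sequence in an interval $J\subset(0,\infty)$. Every selection has at least $N$ discontinuities in $J$ if either of the following holds.

(a) A linear function $D$ is nonzero at all solutions over $J$, and $(-1)^\nu D>0$ at all solutions for $\tau_\nu$.

(b) The problem is penalized, the $\tau_\nu$ are regular, and consecutive ones have different sign vectors.

*Proof.* Along a selection, consider the sign of $D$ in case (a) and the sign vector in case (b). This quantity is locally constant at every point of continuity, using (2) in case (b). By Lemma 1, it is also locally constant at each $\tau_\nu$. A discontinuity therefore lies strictly between any two consecutive $\tau_\nu$. □

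## III. Nearly Orthonormal Designs

### A. Main Result

Call the data *$\varepsilon$-orthonormal* if $g_{ii}=1$ and $\sum_{j\ne i}|g_{ij}|\le\varepsilon$ for all $i$.

**Theorem 1 (Exponential complexity near $G=I$).** Let $0<p<1$, $\varepsilon>0$ and $n\ge6$.

(a) For each of the two problems, there are $\varepsilon$-orthonormal data whose path has at least $2^{\lfloor n/3\rfloor-1}$ jumps.

(b) There are $\varepsilon$-orthonormal data for which both paths visit at least $2^{\lfloor(n-1)/5\rfloor}$ supports of equal cardinality.

In each case, every entry of $\beta^*$ can be taken within $\varepsilon$ of $1$ or $2$.

**Remark 1 (Comparison).** For $G=I$, the $\mathcal L$-path has at most $n$ jumps by Fact 2. For $p=1$ and $\varepsilon<1/2$, the Lasso path has at most $n$ breakpoints. Indeed, on a segment with support $S$ it satisfies $d\beta_S/d\lambda=-G_{SS}^{-1}\mathrm{sgn}(\beta_S)$. Since $\|G_{SS}^{-1}-I\|_\infty<1$, every active coefficient grows in magnitude as $\lambda$ decreases.

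A main or greedy path has at most one support of each cardinality. By (b), exponentially many paths with nested supports may be needed to cover the global path, however close $G$ is to $I$.

The construction starts from a tie that lasts over a parameter interval. For $0\le\rho<1$, put
$$Q_\rho(\alpha,\alpha'):=\tfrac12(\alpha-1)^2+\rho(\alpha-1)(\alpha'-1)+\tfrac12(\alpha'-1)^2 .$$

**Example 1 (A tied pair).** Let $\varphi=Q_\rho$ with $\rho>0$. Up to a constant, the penalized cost is
$$g(\alpha)+g(\alpha')+\rho\alpha\alpha',\qquad g(x):=\tfrac12x^2-(1+\rho)x+\lambda\psi(x).$$
Solutions are nonnegative. If $\alpha>0>\alpha'$, subtracting the two equations (1) gives
$$(1-\rho)(\alpha-\alpha')+\lambda(\alpha^{-q}+|\alpha'|^{-q})=0,$$
which is impossible. Also, any nonzero point with $\alpha,\alpha'\le0$ is worse than the origin.

Let $\lambda^*$ be the threshold of Fact 2 for $b=1+\rho$. There $g\ge0$, with zeros only at $0$ and at some $x^*>0$. The solutions are thus $(0,0)$, $(x^*,0)$ and $(0,x^*)$. Slightly below $\lambda^*$ the origin is no longer optimal. By Lemma 1, the solutions are then exactly $(T_\lambda(1+\rho),0)$ and its mirror image.

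### B. Breaking a Tie Exponentially Often

Consider $m$ pairs and $n-2m$ *auxiliary* variables, with objective
$$\varphi_0:=\sum_{i=1}^mQ_\rho(\alpha_i,\alpha_i')+\frac12\sum_{x\text{ auxiliary}}(x-b)^2.\tag{3}$$

**Definition 2 (Persistent tie).** Fix one of the two problems. The objective $\varphi_0$ has a *persistent tie* on a compact interval $J\subset(0,\infty)$ if there is a continuous nonconstant function $\lambda(\tau)>0$ such that every solution for $\tau\in J$

- has multiplier $\lambda(\tau)$,
- has all auxiliary entries equal to $T_{\lambda(\tau)}(b)$, and
- satisfies $\alpha_i\ne\alpha_i'$ for all $i$.

**Proposition 1.** Let $1\le m\le k$ and $n\ge 2m+3k+1$. Suppose that $\varphi_0$ has a persistent tie on $J$. Then there are objectives arbitrarily close to $\varphi_0$, with all $g_{ii}=1$, such that:

(i) the hypothesis of Lemma 2(a) holds on a compact subinterval of $J$, with $D=\alpha_1-\alpha_1'$ and $N=2^k$;

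(ii) for each $\sigma\in\{\pm1\}^m$, there is $\tau\in J$ at which all solutions satisfy $\mathrm{sgn}(\alpha_i-\alpha'_i)=\sigma_i$ for all $i$.

The proof uses two devices familiar from neural network approximation. A second difference of a smooth nonlinearity approximates a square [11], and iterating a folding map doubles the number of oscillations [12]. Here $G$ is symmetric, so later stages also act on earlier ones. We control this by making each coupling much weaker than the previous one.

*Proof.* Name $3k+1$ of the auxiliary variables $x_0$ and $x_{j,s}$, where $1\le j\le k$ and $s\in\{-1,0,1\}$.

*Step 1: target functions.* Let $C(z):=2z^2-1$, with iterates $C^j(\cos\theta)=\cos(2^j\theta)$. We use two finite sets of test values in $[-1,1]$.

The first consists of $\cos(\nu\pi/2^k)$ for $0\le\nu\le2^k$. At these values, $C^k=(-1)^\nu$.

The second contains, for each $\sigma\in\{\pm1\}^k$, a value $z$ with $\mathrm{sgn}\,C^j(z)=\sigma_j$ for $1\le j\le k$. Such a value exists because every point of $(-1,1)$ has a positive and a negative preimage in $(-1,1)$. Fix $\eta\in(0,1)$ smaller than all these numbers $|C^j(z)|$.

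Choose a short compact interval $J'\subset J$ on which $\lambda(\tau)$ is nonconstant. Let $\Theta<0$ be one of the values of $T''_{\lambda(\tau)}(b)$ on $J'$. Let $\ell_0$ be an affine function of $x_0$ that maps the range of $T_{\lambda(\tau)}(b)$ over $J'$ onto $[-1,1]$. Define
$$z_0(\tau):=\ell_0\big(T_{\lambda(\tau)}(b)\big),\qquad z_j(\tau):=\frac{2T''_{\lambda(\tau)}(b)}{\Theta}\,z_{j-1}(\tau)^2-1 .$$
As $J'$ shrinks, $T''_{\lambda(\tau)}(b)/\Theta$ tends uniformly to $1$. We can therefore fix $J'$ so that
$$|z_j(\tau)-C^j(z_0(\tau))|<\eta/2\qquad(\tau\in J',\ j\le k).\tag{4}$$

*Step 2: realizing the targets.* We prove the following claim by induction on $j\le k$.

> For every $\delta>0$, there are numbers $\omega_i>0$ and affine functions $\ell_i$ of $(x_{i,-1},x_{i,0},x_{i,1})$, $1\le i\le j$, such that
> $$\varphi_j:=\varphi_0-\sum_{i=1}^j\omega_i\,\ell_{i-1}\cdot(x_{i,1}-x_{i,-1})$$
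> is an objective within $\delta$ of $\varphi_0$, and all its solutions over $J'$ satisfy $|\ell_i-z_i(\tau)|<\delta$ for $0\le i\le j$.

The case $j=0$ is Definition 2. For $j\ge1$, take $\varphi_{j-1}$ and $\ell_0,\dots,\ell_{j-1}$ with an accuracy $\delta'<\delta/2$ to be specified. These functions are now fixed. By Lemma 1, for small $\omega_j$ the bounds $|\ell_i-z_i|<\delta'$, $i<j$, also hold at the solutions of $\varphi_j$. We may further assume that $\varphi_j$ is within $2\delta'$ of $\varphi_0$, and that $\omega_j|\ell_{j-1}|<\delta'$ at these solutions.

Consider a solution of $\varphi_j$ for $\tau\in J'$, and apply Lemma 1 at $\varphi_0$. As $\delta'\to0$, the auxiliary entries tend to $T_{\lambda(\tau)}(b)$, and the multiplier $\lambda'=-x_0^q\,\partial\varphi_j/\partial x_0$ tends to $\lambda(\tau)$. Both limits are uniform over all such solutions. In particular, the auxiliary entries are stable for $\lambda'$.

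The $j$th triple enters $\varphi_{j-1}$ only through its terms in (3). Thus (1) gives the exact identities
$$x_{j,s}=T_{\lambda'}(b+s\,\omega_j\ell_{j-1}),\qquad s=-1,0,1.$$
Define
$$\ell_j:=\frac{2\,(x_{j,1}-2x_{j,0}+x_{j,-1})}{\Theta\,\omega_j^2}-1 .$$
By the mean value theorem for second differences, at every solution
$$\ell_j=\frac{2T''_{\lambda'}(\xi)}{\Theta}\,\ell_{j-1}^2-1\qquad\text{for some }\xi\text{ with }|\xi-b|<\delta'.$$
The right side tends uniformly to $z_j(\tau)$ as $\delta'\to0$. Choosing $\delta'$ small enough proves the claim.

*Step 3: coupling to the pairs.* Apply the claim with $j=k$ and $\delta<\eta/2$, and set
$$\varphi:=\varphi_k-\omega\sum_{i=1}^m(\alpha_i-\alpha_i')\,\ell_{k+1-i}.$$
Every term added to $\varphi_0$ is a product of affine functions of disjoint sets of variables, so the diagonal of $G$ is unchanged. Take $\delta$ small and then $\omega>0$ small. By Lemma 1 and (4), all solutions over $J'$ satisfy
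$$\alpha_i\neq\alpha_i',\qquad |\ell_j-C^j(z_0(\tau))|<\eta\qquad(i\le m,\ j\le k).\tag{5}$$

Swapping $\alpha_i$ and $\alpha_i'$ preserves $F_p$, $\varphi_k$ and every $\ell_j$. It changes $\varphi$ by $2\omega(\alpha_i-\alpha_i')\ell_{k+1-i}$, which must be nonnegative at a solution. Hence $\alpha_i-\alpha'_i$ has the sign of $\ell_{k+1-i}$ whenever the latter is nonzero.

The continuous function $z_0$ maps $J'$ onto $[-1,1]$. It therefore passes through the first set of test values along a monotone sequence of parameters, and (5) gives (i). The second set gives (ii). □

### C. Proof of Theorem 1

In (3), take $0<\rho<\min\{\varepsilon,1\}$ and $b=2$. The penalized problem separates into pairs and scalars. Since $2>1+\rho$, Example 1 and Fact 2 give a persistent tie on a compact interval $J$ just below $\lambda^*$.

For $\lambda\in J$, all solutions have the same value of $F_p$, namely
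$$c(\lambda)=m\,\psi(T_\lambda(1+\rho))+(n-2m)\,\psi(T_\lambda(2)).$$
This function is continuous and strictly decreasing. By Fact 1, the constrained problem has a persistent tie on $c(J)$.

For (a), apply Proposition 1(i) with $m=1$ and $k=\lfloor n/3\rfloor-1$.

For (b), apply Proposition 1(ii) to the penalized problem with $m=k=\lfloor(n-1)/5\rfloor$. By Lemma 1, every solution over $J$ still has positive auxiliary entries, and each pair still has one positive entry and one zero. The $2^k$ choices of $\sigma$ thus give $2^k$ visited supports of cardinality $n-k$. By Fact 1, the $\mathcal P$-path visits them too.

Taking the perturbation small enough gives the stated properties of $G$ and $\beta^*$. □

## IV. Jumps Inside One Orthant

### A. Difference Between the Two Paths

The penalized problem has at most one local minimizer with a given sign vector [8, proof of Corollary 3.3]. By Lemma 1, a selection of the $\mathcal L$-path is therefore continuous on any interval where its sign vector is constant. The constrained problem behaves very differently.

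**Theorem 2 (Jumps without a change of signs).** Let $0<p<1$ and $n\ge6$. There are data, with all $g_{ii}=1$ and with $G$ of condition number less than $(1-2^{1-1/p})^{-2}$, and an interval of $c$ on which

- every entry of every solution of $(\mathcal P_c^p)$ is positive, and
- every selection has at least $2^{\lfloor n/3\rfloor-1}$ discontinuities.

If $p<1/\log_2(2+\sqrt2)\approx0.564$, the data can be taken $\varepsilon$-orthonormal for any $\varepsilon>0$.

**Corollary 1 (One jump versus exponentially many).** For $0<p<1$ and $n\ge7$, there are data whose $\mathcal L$-path has exactly one jump and whose $\mathcal P$-path has at least $2^{\lfloor(n-1)/3\rfloor-1}$ jumps. No bound on the condition number is claimed here.

One jump is the fewest possible when $\beta^*\ne0$ [1, Lemma 2].

### B. Proof of Theorem 2

Let $a:=2^{-1/p}<1/2$. We need $\rho\in[0,1)$ with
$$2\big(1-(1+\rho)a\big)^2>1-\rho.\tag{6}$$
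The choice $\rho=\max\{0,\,1-2(1-2a)^2\}$ satisfies (6), and it gives $(1+\rho)/(1-\rho)<(1-2a)^{-2}$. If $p<1/\log_2(2+\sqrt2)$, then $\rho=0$ satisfies (6), and we use that value.

The Gram matrix of (3) has eigenvalues $1$ and $1\pm\rho$. By Proposition 1 and Lemma 1, it suffices to find a persistent tie with $m=1$ in which all solutions are positive.

*Step 1: the pair alone.* Minimize $Q_\rho$ under a budget $c_0$ slightly larger than $\psi(1+\rho)$.

Every point with a nonpositive entry has $Q_\rho\ge(1-\rho^2)/2$. Equality holds at $(1+\rho,0)$, where $\partial Q_\rho/\partial\alpha'=\rho^2-1<0$. The spare budget lets us increase $\alpha'$, so the optimal value is below $(1-\rho^2)/2$.

At budget $\psi(1+\rho)$, the best point with $\alpha=\alpha'$ has value $(1+\rho)(1-(1+\rho)a)^2$. By (6), this exceeds $(1-\rho^2)/2$, and the inequality persists at a nearby budget $c_0$. All solutions at $c_0$ therefore have positive, unequal entries.

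*Step 2: the auxiliary variables.* Give (3) the budget $c=c_0+(n-2)\psi(b)$, and let $b\to\infty$. Comparison with $(0,0,b,\dots,b)$ shows that every auxiliary entry of a solution satisfies $|x-b|<2$. Since $\psi'(b)\to0$, the budget $c-\sum\psi(x)$ left to the pair tends to $c_0$. The pair minimizes $Q_\rho$ under that budget.

By Lemma 1, we can fix $b>\max\{3,1+1/q\}$ such that all solutions satisfy
$$\alpha,\alpha'>0,\qquad\alpha\ne\alpha',\qquad x>1\ \text{ for every auxiliary }x.$$
By Lemma 1 again, this holds on a compact interval $J_0$ around $c$.

*Step 3: the multiplier.* Up to a swap, write $(\alpha,\alpha')=s(1+u,1-u)$ with $0<u<1$. Put
$$E_\pm(u):=\tfrac12\big[(1-u)^{-q}\pm(1+u)^{-q}\big].$$
The equations (1) for the pair become
$$(1+\rho)(1-s)=\lambda s^{-q}E_+(u),\qquad(1-\rho)su=\lambda s^{-q}E_-(u).$$
They determine $s$ and $\lambda$ as analytic functions of $u\in(0,1)$:
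$$s=\frac{1+\rho}{1+\rho+(1-\rho)uE_+/E_-},\qquad\lambda=\frac{(1-\rho)s^{1+q}u}{E_-}.$$
Here $0<\lambda\le1/q$, because $s<1$ and $E_-(u)\ge qu$. Also $\lambda\to0$ as $u\to1$, so $\lambda$ is not constant on any interval. Each auxiliary entry $x>1$ is stable and hence equals $T_\lambda(b)$, which is defined for all $\lambda\le 1/q$ by the choice of $b$.

Up to the swap, all solutions over $J_0$ thus lie on one analytic curve $\beta(u)$ of critical points. By compactness, their parameters lie in a compact interval $U\subset(0,1)$. Along the curve, (1) gives $d\varphi_0=-\lambda\,dF_p$.

The analytic function $F_p(\beta(u))$ takes every value in $J_0$, since the constraint is active when $\lambda>0$. It is therefore nonconstant and has finitely many critical points in $U$. Over some subinterval of $J_0$, its inverse in $U$ consists of finitely many analytic branches $u_i(c)$. Shrink this subinterval so that any two of the functions $\varphi_0(\beta(u_i(c)))$ are either identical or nowhere equal.

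The optimal branches now share one value function. They also share its derivative $-\lambda(u_i(c))$, which is continuous and nonconstant. This is the required persistent tie. □

### C. Proof of Corollary 1

Take $(X,y)$ from Theorem 2 with $n-1$ variables. Add a variable $\gamma$, and set
$$\tilde\varphi(\beta,\gamma):=\tfrac12\|X^{\mathsf T}\beta-(1-t)y\|_2^2+\tfrac12R^2(1-t)^2,\qquad t:=R^{-\nu}\gamma,$$
where $2<\nu<2/p$ and $R$ is large.

*The constrained path.* Since $\nu>2$, the function $\tilde\varphi-R^2/2$ tends to $\varphi(\beta)$ uniformly on bounded sets as $R\to\infty$. The feasible sets over a compact interval of budgets are uniformly bounded. As in Lemma 1, the $\beta$-parts of solutions therefore accumulate only at solutions of the old problem. The hypothesis of Lemma 2(a) persists, and so do the jumps.

*The penalized path.* By (2), there is $\bar\lambda$ beyond which the old penalized problem has only the zero solution. Put $M:=R^{2-\nu p}$, which tends to infinity. Suppose that, for some $\lambda>0$, a solution of the new problem has $\beta\ne0$.

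Then $t\ne1$, and $\beta/(1-t)$ solves the old problem with parameter $\lambda|1-t|^{p-2}$. For large $R$, comparison with the origin gives $|1-t|\le2$. Hence
$$\lambda\le\bar\lambda|1-t|^{2-p}\le2\bar\lambda|1-t|\le4\bar\lambda.\tag{7}$$
Comparison with the point $\beta=0$, $t=1$ gives $(1-t)^2\le 8\bar\lambda/(pM)$, so $t\ge1/2$. Stationarity in $t$ reads
$$R^2(1-t)=y^{\mathsf T}\big(X^{\mathsf T}\beta-(1-t)y\big)+\lambda R^{\nu p}t^{-q}.$$
The residual in parentheses has norm at most $|1-t|\,\|y\|_2$, by comparison with $\beta=0$ at the same $t$. If $R^2\ge2\|y\|_2^2$, it follows that $|1-t|\le4\lambda/M$. This contradicts (7) once $M>8\bar\lambda$.

Thus $\beta=0$ for every $\lambda>0$. What remains is a scalar problem in $\gamma$, which has exactly one jump by Fact 2. □

## V. Unrestricted Designs

### A. Comparison with the Lasso

**Theorem 3 (Exact number of sign vectors).** Let $0<p<1$. For any data with $G$ positive definite, the critical points have at most $(3^n+1)/2$ sign vectors in total. For some data, the $\mathcal L$-path visits that many, and hence so does the $\mathcal P$-path (with $c=0$ included).

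A Lasso path never returns to a sign vector, so the same number bounds its linear segments [4]. For $p<1$, this conclusion fails.

**Theorem 4 (Beyond the Lasso bound).** For every $0<p<1$ and $n\ge1$, there are data whose $\mathcal L$-path has at least $11^{\lfloor(n-1)/2\rfloor}$ jumps.

**Theorem 5 (Upper bound).** For each rational $p\in(0,1)$, there is a constant $C_p$ such that both paths have at most $C_p^{\,n}$ jumps whenever $G$ is positive definite.

Both halves of Theorem 3 adapt arguments of Mairal and Yu [4]. Their idea is to let a new variable sweep the response of an old problem through zero, which replays the old path three times. For Theorem 4, we show that two new variables can replay it eleven times, rather than nine. Theorem 5 is proved in the appendix.

**Lemma 3 (Attachment).** Let $\varphi_1(\gamma)$ and $\varphi_2(\beta)=\frac12\|X^{\mathsf T}\beta-y\|_2^2$ be objectives, let $t(\gamma)$ be affine, and let $R>0$. For $\delta>0$, form the objective
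$$\varphi_1(\gamma)+\tfrac12R\,\delta^p\,\|X^{\mathsf T}\beta/\delta-t(\gamma)y\|_2^2.$$
Fix $\lambda>0$, and let $(\gamma,\beta)$ solve its penalized problem.

(a) As $\delta\to0$, $\gamma$ stays bounded and its limit points solve the penalized problem for $\varphi_1$. A convergent sequence of such $\gamma$ eventually has the sign vector of its limit.

(b) The vector $x=\beta/\delta$ minimizes $\frac12R\|X^{\mathsf T}x-ty\|_2^2+\lambda F_p(x)$, where $t=t(\gamma)$. If $t\ne0$, then $x/t$ solves the penalized problem for $\varphi_2$ with parameter
$$\mu=\frac{\lambda}{R\,|t|^{2-p}}.\tag{8}$$

*Proof.* The penalized cost is
$$\varphi_1(\gamma)+\lambda F_p(\gamma)+\delta^p\Big[\tfrac12R\|X^{\mathsf T}x-t(\gamma)y\|_2^2+\lambda F_p(x)\Big].$$
Minimizing in $x$ and rescaling gives (b). The minimum of the bracket lies between $0$ and $\frac12R\,t(\gamma)^2\|y\|_2^2$, which gives the convergence in (a). The diagonal Gram entries belonging to $\gamma$ stay bounded, so (2) gives the assertion about signs. □

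Below, $v(\lambda)$ denotes the penalized solution for $\frac12(v-1)^2$, and $\lambda_1$ denotes its threshold. Thus $v=0$ for $\lambda>\lambda_1$, and $v=T_\lambda(1)$ for $\lambda<\lambda_1$. By Lemma 1, a regular value of a penalized problem has a neighborhood of regular values with the same sign vector.

### B. Proof of Theorem 3

Suppose that nonzero critical points $\beta,\beta'$, with multipliers $\lambda,\lambda'$, have opposite sign vectors. Subtracting their equations (1) and summing over the common support gives
$$(\beta-\beta')^{\mathsf T}G(\beta-\beta')=-\sum_i\big(|\beta_i|+|\beta_i'|\big)\big(\lambda|\beta_i|^{-q}+\lambda'|\beta_i'|^{-q}\big)\le0.$$
This contradicts positive definiteness. At most one of $\pm\sigma$ occurs for each $\sigma\ne0$, which proves the upper bound.

The scalar problem attains the bound for $n=1$. Suppose that $\varphi_2$ has $N=(3^n+1)/2$ regular values $\mu_j$ with distinct sign vectors $\sigma_j$. Attach it to $\varphi_1=\frac12(v-1)^2$ through $t=v(\lambda_0)-v$, where $0<\lambda_0<\lambda_1$.

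Along $v(\lambda)$, the pair $(v,t)$ has signs $(0,+)$ on $(\lambda_1,\infty)$, signs $(+,+)$ on $(\lambda_0,\lambda_1)$, and signs $(+,-)$ on $(0,\lambda_0)$. On each of these intervals, $\lambda|t|^{p-2}$ is continuous and unbounded. For large $R$, the quantity (8) therefore takes every value $\mu_j$ on each interval.

Apply Lemma 3 at these finitely many parameters. For small $\delta$, the new path visits $(0,\sigma_j)$, $(1,\sigma_j)$ and $(1,-\sigma_j)$ for every $j$. By the first paragraph, the only repetition comes from $\sigma_j=0$. This gives $3N-1=(3^{n+1}+1)/2$ sign vectors. □

### C. Proof of Theorem 4

*Step 1: a two-variable signal.* Write $e:=1-v$. Along $v(\lambda)$, we have $e=1$ for $\lambda>\lambda_1$. On $(0,\lambda_1)$, $e$ increases continuously from $0$ to some $e_1<1$, and $\lambda=e(1-e)^q$.

Use Lemma 3 to attach $\frac12(u-1)^2$ to $\frac12(v-1)^2$ through the affine function $e-e_0$, with parameters $R_1$ and $\delta_1$. Put $x=u/\delta_1$, and consider the affine function
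$$t:=R_1(e-e_0-x)-Ae-B.$$
The constants $e_0,A,B$ are chosen in Step 2.

Let $\bar t(\lambda)$ be the value of this expression when $v=v(\lambda)$ and $x$ minimizes $\frac12R_1(x-e+e_0)^2+\lambda\psi(x)$. We use only parameters at which both scalar minimizers are unique. At such a parameter, Lemmas 1 and 3 show that $t\to\bar t(\lambda)$ at all solutions as $\delta_1\to0$, and that the parameter is regular for small $\delta_1$.

Consider a compact interval of $\lambda$ avoiding $\lambda_1$ and the point where $e=e_0$. For large $R_1$, the minimizer $x$ is nonzero, unique and continuous there, and it tends uniformly to $e-e_0$. By stationarity, $\bar t$ converges uniformly, as $R_1\to\infty$, to
$$t_\infty(\lambda):=\lambda\,\mathrm{sgn}(e-e_0)\,|e-e_0|^{-q}-Ae-B .$$

*Step 2: five continuous sign changes.* If $e_0=0$ and $\lambda<\lambda_1$, the first term of $t_\infty$ equals $w(e):=e^p(1-e)^q$. This function is strictly concave, with $w(0)=0$ and $w'(0+)=\infty$.

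Choose the line $Ae+B$ through two points of its graph with abscissas in $(0,e_1)$, close enough to $0$ that $A>2\lambda_1$. Then $B>0$, and $w-Ae-B$ has signs $-,+,-$ at three increasing points of $(0,e_1)$.

Choose $e_0\in(0,1/2)$ below these points, and small enough that $t_\infty$ has the same signs at them. Since $t_\infty\to+\infty$ as $e\downarrow e_0$, there are three sign changes with $e_0<e<e_1$.

For $\lambda>\lambda_1$, we have $t_\infty=\lambda(1-e_0)^{-q}-A-B$. This is negative near $\lambda_1$ and eventually positive, which gives a fourth sign change. For large $R_1$, all four persist for $\bar t$.

For the fifth, consider the interval
$$0\le e-e_0\le2(A+B)/R_1.$$
For large $R_1$, these values lie below the threshold $h(\lambda/R_1)^{1/(2-p)}$, because $1/(2-p)<1$. Thus $x=0$ there, and $\bar t=R_1(e-e_0)-Ae-B$ passes from negative to positive.

Fix such an $R_1$, with also $R_1>2(A+B)$. We have five disjoint compact intervals on which $\bar t$ is continuous and has opposite signs at the endpoints. On a ray $[\lambda_2,\infty)$ beyond them, $v=x=0$ and $\bar t$ is a positive constant.

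*Step 3: eleven replays.* Suppose that an objective in $n$ variables has regular values $\mu_0<\dots<\mu_N$, with different sign vectors at consecutive ones. Attach it to the two-variable objective through $t$, with parameters $R$ and $\delta_2$.

Evaluate (8) along $\bar t$. Choose $R$ so large that $\mu<\mu_0$ at $\lambda_2$ and at all ten endpoints. From each endpoint to the nearest zero of $\bar t$ in its interval, $\bar t$ has constant sign, and $\mu$ is continuous and tends to infinity. The same holds along the ray. On each of these eleven disjoint stretches, $\mu$ therefore takes the values $\mu_0,\dots,\mu_N$ along a monotone sequence of parameters.

Now take $\delta_1$ small, and then $\delta_2$ small. By Lemma 3, these finitely many parameters are regular for the new objective, and the sign vector changes $N$ times on each stretch. Two new variables have thus turned $N$ changes into at least $11N$.

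Start from the scalar problem, where $N=1$, and iterate. For even $n$, add one variable with objective $\frac12\beta_n^2$. Lemma 2(b) completes the proof. □

## VI. Conclusion

For $0<p<1$ and positive definite $G$, we have established the following.

1. Arbitrarily small departures from orthonormality can produce exponentially many jumps and supports (Theorem 1).
2. The $\mathcal P$-path can jump exponentially often within one orthant, with a condition number bounded in terms of $p$ (Theorem 2). Without that bound, it can jump exponentially often while the $\mathcal L$-path jumps once (Corollary 1).
3. The worst-case number of sign vectors is exactly $(3^n+1)/2$, but the number of jumps of the $\mathcal L$-path can grow like $(\sqrt{11})^{\,n}$ (Theorems 3 and 4).
4. For rational $p$, the worst-case number of jumps of either path is $2^{\Theta(n)}$, both in general and in every neighborhood of $G=I$ (Theorems 1 and 5).

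By Lemma 1, the lower bounds on jumps hold on open sets of data. The examples are nevertheless finely tuned, and we claim no bound on the precision they require. The exact exponential rates remain open, as does a $2^{O(n)}$ upper bound for irrational $p$.

## Appendix: Proof of Theorem 5

We use two standard results, both valid for arbitrary real coefficients [13, Chapters 11 and 14].

- The image of a polynomial map $\mathbb R^n\to\mathbb R^4$ of degree at most $D\ge2$ is described by sign conditions on $D^{O(n)}$ polynomials of degree $D^{O(n)}$.
- In a fixed number of variables, $s$ polynomials of degree at most $D$ admit an adapted cylindrical decomposition with $(sD)^{O(1)}$ cells. A set defined from their signs by quantifying the last variables is a union of cells of the induced decomposition.

Write $p=a/b$ with positive integers $a,b$. The solution set $S(\tau)$ is nonempty and compact, and its graph is semialgebraic.

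For fixed $\tau$, almost every linear function $L$ has a unique minimizer on $S(\tau)$, because the support function of $S(\tau)$ is differentiable almost everywhere. Choose one $L$ that works for all rational $\tau>0$. The set of $\tau$ where it fails is semialgebraic and contains no rational number, so it is finite. Select a minimizer of $L$ on $S(\tau)$ for each $\tau$.

For each $i$, let
$$Z_i:=\{(\varphi(\beta),F_p(\beta),L(\beta),\beta_i):\beta\in\mathbb R^n\}\subset\mathbb R^4 .$$
The substitutions $\beta_j=\pm t_j^{2b}$ express $Z_i$ as a union of $2^n$ images of polynomial maps of degree at most $4b$. Hence $Z_i$ is described by $2^{O(n)}$ polynomials of degree $2^{O(n)}$, with constants depending only on $p$.

Let $\Gamma_i$ be the set of pairs $(\tau,\beta_i)$ such that $\beta$ minimizes $L$ on $S(\tau)$. Feasibility, optimality and the comparison of $L$ involve only the first three coordinates of $Z_i$. So $\Gamma_i$ is defined from $Z_i$ by a formula with a bounded number of variables.

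A cylindrical decomposition now divides the $\tau$-axis into $2^{O(n)}$ points and open intervals. Over each interval, $\Gamma_i$ is a union of continuous graphs and bands. It is single-valued at all but finitely many $\tau$, so it is one continuous graph there. Summing over $i$, the selection has at most $n\,2^{O(n)}\le C_p^{\,n}$ discontinuities. □
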